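\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\ar}{\longrightarrow}
\newcommand{\iso}{\leftrightarrows}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\cod}{\mathsf{cod}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\atl}[1]{{\geq}#1\,}
\newcommand{\atm}[1]{{\leq}#1\,}
\newcommand{\exa}[1]{{=}#1\,}
\newcommand{\I}{\mathcal{I}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\SROIQ}{\mathcal{SROIQ}}

\title{A Complete Category-theoretical Semantics of the Description Logic $\mathcal{SROIQ}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The semantics of a description logic can be given by arrows between concepts and between roles, with no reference to elements. Such a semantics is known to agree with the set-theoretical one for $\mathcal{ALC}$ and for $\mathcal{SH}$ with assertions. We extend the semantics and prove the agreement for all concept subsumptions of $\SROIQ$, the logic underlying OWL~2~DL without datatypes. The result allows infinite ontologies, non-regular role chains and Boolean operations on simple roles. As usual, only simple roles may be counted. No fresh names are introduced. Besides local properties of the constructors, we use two families of arrows, which express a double-counting inequality and the handshake lemma. Neither family can be removed. The second is not needed for $\mathcal{SHOIQ}$, and neither is needed for $\SROIQ$ without nominals and assertions, without inverses, or without number restrictions.
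\end{abstract}

\section{Introduction}\label{sec:intro}

The Description Logic (DL) $\SROIQ$ \cite{hks06} is the logical basis of the ontology language OWL~2~DL. Like every DL, it is normally interpreted in sets. Le Duc \cite{leduc21} proposed to treat the concepts and roles of the basic logic $\mathcal{ALC}$ as objects of two categories, whose arrows are governed by a list of properties for each constructor. His main theorem says that a concept is unsatisfiable with respect to an ontology exactly when these properties produce an arrow from it to $\bot$. Brieulle et al.~\cite{blv22} studied a sublogic obtained by dropping one property, and Le Duc and Brieulle \cite{lb25} extended the equivalence to inconsistency of $\mathcal{SH}$ ontologies with assertions. To our knowledge this is the strongest result of its kind. It covers neither inverse roles, nor number restrictions, nor nominals. Other categorical treatments of DLs \cite{pat17,lam26} are primarily frameworks for representing knowledge and data.

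The combination of these three constructors is the main obstacle. Together they can force a concept to be finite while leaving its elements indistinguishable. Existing complete calculi deal with such elements by giving them new names. This is the case for tableaux \cite{hks06} and consequence-based reasoning \cite{tch18}, and named models play the same part in graded hybrid logic \cite{sp10}. A new name is an element under another description, so this method is at odds with a semantics that is meant to do without elements.

\begin{example}\label{ex:intro}
A committee $o$ has three members, and $p$ relates it to them. Each member has exactly one partner among the members, and the partner relation $q$ is symmetric and irreflexive. With $A$ for the members and $\Id$ for the identity role:
\[
\{o\}\sqsubseteq \exa{3}p.A,\quad A\sqsubseteq\exists p^-.\{o\},\quad A\sqsubseteq\exa{1}q.A,\quad q\sqsubseteq q^-,\quad q\sqcap\Id\sqsubseteq R_\bot .
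\]
This ontology is inconsistent, since three people cannot be split into pairs. No single member has contradictory requirements, and no axiom tells two members apart. The contradiction is a parity property of $A$ as a whole.
\end{example}

We show that two such global properties are enough. Section~\ref{sec:syntax} defines a logic $\mathcal{L}$ which contains $\SROIQ$, has Boolean operations on simple roles, and imposes no regularity on role chains. Section~\ref{sec:cat} gives its category-theoretical semantics and proves the main result: for any ontology, finite or not, the arrows between concepts and between simple roles are exactly the entailed inclusions (Theorem~\ref{thm:main}). Unlike the proofs in \cite{leduc21,lb25}, ours does not translate a tableau. It builds a model from the categories. Section~\ref{sec:sub} shows that both global properties are necessary and gives sublogics in which they can be dropped (Theorem~\ref{thm:sub}).

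Several ingredients are classical. Quantifiers as adjoints are due to Lawvere \cite{law69}, and models made of ultrafilters to J\'onsson and Tarski \cite{jt51}. The additivity law for counting and the multiplicities of ultrafilters come from graded modal logic \cite{fine72,decaro88}; Cerrato \cite{cer90} treats symmetric relations there. Boolean operations on simple roles were added to $\SROIQ$ in \cite{rkh08}. Finite structures with prescribed degrees were constructed by Otto \cite{otto97} and by Kiefer et al.~\cite{kss15}, and the finite cases of Lemma~\ref{lem:colouring} follow the latter. Our contribution is to identify two families of arrows that force all the numerical conditions needed to build a model, finite or infinite, and to show when they are required.

\section{Syntax and set-theoretical semantics of $\SROIQ$}\label{sec:syntax}

We first define $\mathcal{L}$ and then locate $\SROIQ$ in it.

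\begin{definition}[Syntax and set-theoretical semantics]\label{def:syntax}
A signature consists of disjoint sets of concept names $A$, individual names $o$, simple role names $p$ and composite role names $t$. A \emph{composite role} $T$ is $t$ or $t^-$, with $(t^-)^-=t$. The \emph{concepts} and \emph{simple roles} of $\mathcal{L}$ are given by
\begin{align*}
C,D&::=A\mid\{o\}\mid\top\mid\bot\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\atl{n}P\mid\exists T.C\qquad(n\in\mathbb{N})\\
P,Q&::=p\mid U\mid R_\bot\mid\Id\mid\neg P\mid P\sqcap Q\mid P\sqcup Q\mid P^-\mid\src(C).
\end{align*}
A \emph{role} $R$ is a simple or composite role. An \emph{ontology} $\On$ is a possibly infinite set of axioms $C\sqsubseteq D$, $P\sqsubseteq Q$ and $R_1\circ\dots\circ R_m\sqsubseteq T$ with $m\geq1$. The last are called \emph{chain axioms}.

An interpretation $\I$ has a non-empty domain $\Delta$ and maps concept, individual and role names to subsets, elements and binary relations. Boolean operations, $\{o\}$, inverse, composition and $\exists T.C$ have their usual meaning. The roles $U$, $R_\bot$, $\Id$ denote $\Delta\times\Delta$, $\emptyset$ and the diagonal, and
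\[
\src(C)^\I=C^\I\times\Delta,\qquad(\atl{n}P)^\I=\{x\mid\text{at least $n$ elements $y$ have }(x,y)\in P^\I\}.
\]
A model of $\On$ satisfies its axioms as inclusions. We write $\On\models X\sqsubseteq Y$ if $X^\I\subseteq Y^\I$ in all models. A concept $C$ is \emph{set-theoretically unsatisfiable} with respect to $\On$ if $\On\models C\sqsubseteq\bot$.
\end{definition}

The remaining constructors are abbreviations, where $\bowtie$ is $\geq$, $\leq$ or $=$:
\begin{align*}
\atm{n}P&:=\neg\atl{(n{+}1)}P,&\exa{n}P&:=\atl{n}P\sqcap\atm{n}P,\\
\dom(P)&:=\atl{1}P,&\cod(P)&:=\dom(P^-),\\
\tgt(C)&:=\src(C)^-,&{\bowtie}n\,P.C&:={\bowtie}n\,(P\sqcap\tgt(C)),\\
\exists P.C&:=\atl{1}P.C,&\forall R.C&:=\neg\exists R.\neg C,
\end{align*}
and $\exists P.\mathsf{Self}:=\dom(P\sqcap\Id)$.

A \emph{basic role} $S$ is $p$ or $p^-$. The $\SROIQ$ \emph{concepts} are built from $A$, $\top$, $\bot$, $\exists S.\mathsf{Self}$ and \emph{nominals} $\{o\}$ by Boolean operations, \emph{number restrictions} $\atl{n}S.C$, and $\exists R.C$ with $R$ basic, composite or $U$. The $\SROIQ$ \emph{axioms} are the inclusions between such concepts, the axioms
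\[
S\sqsubseteq S',\qquad S\sqcap S'\sqsubseteq R_\bot,\qquad S\sqcap\Id\sqsubseteq R_\bot,\qquad\Id\sqsubseteq S,
\]
and the chain axioms in which each $R_i$ is basic, composite, $U$ or $\Id$. Assertions are written with nominals, as in $\{o\}\sqsubseteq C$, $\{o\}\sqsubseteq\exists R.\{o'\}$ and $\{o\}\sqsubseteq\forall R.\neg\{o'\}$. A knowledge base in the sense of \cite{hks06} takes this form when its non-simple role names are declared composite. We do not require the regularity condition of \cite{hks06}.

\section{Category-theoretical semantics of $\SROIQ$}\label{sec:cat}

As in \cite{leduc21,lb25}, there is a concept category and a role category, and all that matters about two objects is whether there is an arrow from one to the other. We write $X\iso Y$ if there are arrows both ways.

\begin{definition}[Ontology categories]\label{def:cat}
The objects of $\mathscr{C}_c\langle\On\rangle$ and $\mathscr{C}_r\langle\On\rangle$ are the concepts and the simple roles over the signature of $\On$. Their arrows form the least pair of preorders that satisfies Definitions~\ref{def:bool}--\ref{def:global} and contains
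\begin{align}
&X\ar Y&&\text{for each concept or simple role inclusion }X\sqsubseteq Y\in\On,\label{ax1}\\
&\exists R_1.\cdots\exists R_m.C\ar\exists T.C&&\text{for each $C$ and each }R_1\circ\dots\circ R_m\sqsubseteq T\in\On.\label{ax2}
\end{align}
\end{definition}

\begin{definition}[Semantics of Boolean operations]\label{def:bool}
In each category, with $(0,1)$ standing for $(\bot,\top)$ or $(R_\bot,U)$:
\begin{align}
&0\ar X\ar1,\qquad X\sqcap\neg X\ar0,\qquad1\ar X\sqcup\neg X\label{b1}\\
&Z\ar X\sqcap Y\iff Z\ar X\text{ and }Z\ar Y\label{b2}\\
&X\sqcup Y\ar Z\iff X\ar Z\text{ and }Y\ar Z\label{b3}\\
&X\sqcap(Y\sqcup Z)\ar(X\sqcap Y)\sqcup(X\sqcap Z)\label{b4}
\end{align}
\end{definition}

Up to $\iso$, each category is thus a Boolean algebra, and we treat it as one.

\begin{definition}[Semantics of inverse, source and identity]\label{def:inv}
\begin{align}
&P\ar Q\Longrightarrow P^-\ar Q^-,\qquad(P^-)^-\iso P\label{inv}\\
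&\dom(P)\ar C\iff P\ar\src(C),\qquad\src(\neg C)\iso\neg\src(C)\label{adj}\\
&P\sqcap\Id\ar P^-,\qquad\top\ar\exa{1}\Id\label{id}
\end{align}
\end{definition}

By (\ref{inv}), inverse is a Boolean automorphism. By (\ref{adj}), $\src$ is a right adjoint, so it is monotone and preserves finite meets. It also preserves negation. Hence $\src$ and $\tgt$ are Boolean homomorphisms, and $\cod(P)\ar C$ iff $P\ar\tgt(C)$.

\begin{definition}[Semantics of number restrictions and nominals]\label{def:num}
\begin{align}
&P\ar Q\Longrightarrow\atl{n}P\ar\atl{n}Q,\quad\top\ar\atl{0}P,\quad\atl{(n{+}1)}P\ar\atl{n}P\label{mono}\\
&\atl{n}P\iso\textstyle\bigsqcup_{i=0}^{n}\big(\atl{i}(P\sqcap Q)\sqcap\atl{(n{-}i)}(P\sqcap\neg Q)\big)\label{add}\\
&\src(\atl{n}U.C)\iso\tgt(\atl{n}U.C),\qquad\top\ar\exa{1}U.\{o\}\label{const}
\end{align}
\end{definition}

The first part of (\ref{const}) says that the size of a concept is the same from every point of view. A composite role acts on the concept category by a pair of adjoint functors.

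\begin{definition}[Semantics of composite roles]\label{def:comp}
\begin{align}
&\exists T.C\ar D\iff C\ar\forall T^-.D,\qquad\exists T.C\ar\exists U.C\label{comp}
\end{align}
\end{definition}

We call (\ref{ax1})--(\ref{comp}) the \emph{local properties}. Our role category has more objects than that of \cite{leduc21}. As a result, the properties which define existential and universal restrictions there can be derived here.

\begin{lemma}\label{lem:old}
Put $P_C=P\sqcap\tgt(C)$, so that $\dom(P_C)=\exists P.C$. The local properties give $P_C\ar P$, $\cod(P_C)\ar C$, and for every $Q\ar P$:
\[
\cod(Q)\ar C\Longrightarrow\dom(Q)\ar\exists P.C,\qquad\dom(Q)\ar\forall P.C\Longrightarrow\cod(Q)\ar C.
\]
\end{lemma}
\begin{proof}
The first two arrows come from (\ref{b2}) and the adjunction for $\cod$. If $\cod(Q)\ar C$, then $Q\ar P_C$ and (\ref{mono}) applies. Let $\dom(Q)\ar\forall P.C$ and put $Q'=Q\sqcap\tgt(\neg C)$. Then $\dom(Q')$ has arrows to $\exists P.\neg C$ and to its negation, hence to $\bot$. By (\ref{adj}), $Q'\ar R_\bot$, that is, $Q\ar\tgt(C)$.\qed
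\end{proof}

The local properties do not refute Example~\ref{ex:intro}, as Section~\ref{sec:sub} will show. We add two families of arrows which compare sizes of concepts with degrees of roles.

\begin{definition}[Counting arrows]\label{def:global}
Put $P^\circ=P\sqcap P^-\sqcap\neg\Id$. For $a,b,k,l,n\in\mathbb{N}$, the \emph{rectangle arrows} and the \emph{handshake arrows} are
\begin{align}
&\atl{a}U.(C\sqcap\atm{k}P.D)\sqcap\atl{b}U.(D\sqcap\atm{l}(\neg P)^-.C)\ar\bot&&\text{if }ab>ak+bl,\label{rect}\\
&\exa{n}U.\dom(P^\circ)\sqcap\exa{n}U.(\exa{k}P^\circ)\ar\bot&&\text{if $nk$ is odd}.\label{hand}
\end{align}
\end{definition}

\begin{lemma}\label{lem:sound}
The left-hand sides of (\ref{rect}) and (\ref{hand}) are empty under the set-theoretical semantics, whatever sets $C,D$ and relation $P$ are used.
\end{lemma}
\begin{proof}
Suppose that the left-hand side of (\ref{rect}) is non-empty. Choose $a$ elements of the first filler as rows and $b$ elements of the second as columns. Each row has at most $k$ pairs in $P$, and each column has at most $l$ pairs outside $P$. So $ab\leq ak+bl$. If the left-hand side of (\ref{hand}) is non-empty, then $P^\circ$ is an undirected loopless graph with exactly $n$ non-isolated vertices. As $k\geq1$, all of them have degree $k$. So $nk$ is twice the number of edges.\qed
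\end{proof}

\begin{theorem}[Arrows are subsumptions]\label{thm:sound}
If $X\ar Y$ is an arrow of $\mathscr{C}_c\langle\On\rangle$ or $\mathscr{C}_r\langle\On\rangle$, then $\On\models X\sqsubseteq Y$.
\end{theorem}
\begin{proof}
Let $\I$ be a model of $\On$. The preorders defined by $X^\I\subseteq Y^\I$ satisfy the local properties by Definition~\ref{def:syntax}, and contain the counting arrows by Lemma~\ref{lem:sound}. So they contain the least such preorders.\qed
\end{proof}

\begin{definition}
A concept $C$ is \emph{category-theoretically unsatisfiable} with respect to $\On$ if $\mathscr{C}_c\langle\On\rangle$ has an arrow $C\ar\bot$.
\end{definition}

Each property has finitely many premises. So every arrow is obtained in finitely many steps from finitely many objects, all over the given signature.

\begin{theorem}\label{thm:main}
Let $\On$ be an ontology of $\mathcal{L}$, for instance a $\SROIQ$ ontology, and let $X,Y$ be two concepts or two simple roles. There is an arrow $X\ar Y$ iff $\On\models X\sqsubseteq Y$. In particular, a concept is category-theoretically unsatisfiable with respect to $\On$ iff it is set-theoretically unsatisfiable.
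\end{theorem}

The proof takes five lemmas. We read sizes and degrees off the ultrafilters of the two categories (Lemmas~\ref{lem:measure} and~\ref{lem:types}), show that these numbers fit together (Lemma~\ref{lem:numbers}), realize them by a coloured graph (Lemma~\ref{lem:colouring}), and turn the graph into a model (Lemma~\ref{lem:model}).

All counting is done in $\mathbb{N}\cup\{\infty\}$. Every infinite set has size $\infty$, and an infinite sum is the supremum of its finite subsums. A \emph{measure} on a Boolean algebra is a map $\mu$ to $\mathbb{N}\cup\{\infty\}$ with $\mu(0)=0$ that is additive on pairs of disjoint elements. For a filter $F$, possibly improper, put $\mu[F]=\min\{\mu(X)\mid X\in F\}$. We use compactness in the following form.
\begin{enumerate}[label=(C),leftmargin=*]
\item\label{cpt} If an element $X_\rho\in\rho$ is chosen for each ultrafilter $\rho\supseteq F$, then some member of $F$ lies below the join of finitely many $X_\rho$.
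\end{enumerate}
Indeed, otherwise $F$ and all the $\neg X_\rho$ would lie in a common ultrafilter.

\begin{lemma}\label{lem:measure}
$\mu[F]=\sum\mu[\rho]$, where $\rho$ ranges over the ultrafilters containing $F$.
\end{lemma}
\begin{proof}
Let $X\in F$ and let $\rho_1,\dots,\rho_m\supseteq F$ be distinct ultrafilters. There are pairwise disjoint $X_i\in\rho_i$ below $X$, so $\mu(X)\geq\sum_i\mu[\rho_i]$. This gives ``$\geq$''. For ``$\leq$'', choose $X_\rho\in\rho$ with $\mu(X_\rho)=\mu[\rho]$ and apply \ref{cpt}.\qed
\end{proof}

A \emph{type} is an ultrafilter of $\mathscr{C}_c\langle\On\rangle$, and a \emph{colour} is an ultrafilter of $\mathscr{C}_r\langle\On\rangle$. A colour $\rho$ has a \emph{converse} $\rho^-=\{P\mid P^-\in\rho\}$, which is a colour. It has a \emph{source} $s(\rho)=\{C\mid\src(C)\in\rho\}$ and a \emph{target} $s(\rho^-)=\{C\mid\tgt(C)\in\rho\}$, which are types. Let $K(u,v)$ be the set of colours with source $u$ and target $v$. These are the ultrafilters containing the filter generated by all $\src(C)$ with $C\in u$ and all $\tgt(D)$ with $D\in v$.

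For a type $u$, put $\mu_u(P)=\sup\{n\mid\atl{n}P\in u\}$. By (\ref{mono}), $\mu_u$ respects $\iso$, and $\atl{n}P\in u$ iff $n\leq\mu_u(P)$. By (\ref{add}), $\mu_u$ is additive, and (\ref{adj}) gives $\dom(R_\bot)\ar\bot$. So $\mu_u$ is a measure. The \emph{degree} of a colour is $d(\rho)=\mu_{s(\rho)}[\rho]$.

Now fix a type $u_0$. The map $\nu(C)=\mu_{u_0}(\tgt(C))$ is a measure on concepts. The \emph{size} of a type $v$ is $n_v=\nu[v]$. Let $W$ be the set of types of non-zero size.

\begin{lemma}\label{lem:types}
The local properties imply the following, for all types $u,v$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every colour has degree at least $1$, and
\begin{align}
\mu_u(P)&=\textstyle\sum\{d(\rho)\mid s(\rho)=u,\ P\in\rho\},\label{sum1}\\
\min_{D\in v}\mu_u(P\sqcap\tgt(D))&=\textstyle\sum\{d(\rho)\mid\rho\in K(u,v),\ P\in\rho\},\label{sum2}
\end{align}
where each sum has one term for each colour.
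\item Exactly one colour $\iota_u$ with source $u$ contains $\Id$. It satisfies $d(\iota_u)=1$ and $\iota_u^-=\iota_u$.
\item We have $u_0\in W$. If $u\in W$, then $\atl{n}U.C\in u$ iff $n\leq\nu(C)$, and
\begin{equation}
\textstyle\sum_{\rho\in K(u,v)}d(\rho)=n_v.\label{sum3}
\end{equation}
In particular, a colour with source in $W$ has its target in $W$.
\item $\nu(C)$ is the sum of the sizes of the types in $W$ that contain $C$. Each nominal belongs to exactly one type in $W$, and this type has size $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (\ref{adj}), $P\ar\src(\dom(P))$. So $P\in\rho$ implies $\dom(P)\in s(\rho)$, and $d(\rho)\geq1$. If $s(\rho)\neq u$, take $C\in s(\rho)\setminus u$. Since $\dom(\src(C))\ar C$, we get $\mu_u(\src(C))=0$, and so $\mu_u[\rho]=0$. Now apply Lemma~\ref{lem:measure} to the filter generated by $P$, and to the filter generated by $P$ and all $\tgt(D)$ with $D\in v$.

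(b) By (\ref{id}), $\mu_u(\Id)=1$, so (\ref{sum1}) gives $\iota_u$ and its degree. If $P\in\iota_u$, then $P\sqcap\Id\in\iota_u$, and $P^-\in\iota_u$ by (\ref{id}). Hence $\iota_u\subseteq\iota_u^-$, and the two ultrafilters are equal.

(c) By (\ref{sum2}) with $P=U$, a type $u$ is in $W$ iff $K(u_0,u)\neq\emptyset$. So $u_0\in W$ by (b). By (\ref{const}), the source and the target of a colour contain the same concepts $\atl{n}U.C$. Hence $\mu_u(\tgt(C))=\nu(C)$ for $u\in W$, and (\ref{sum2}) with $P=U$ gives (\ref{sum3}).

(d) Apply Lemma~\ref{lem:measure} to $\nu$, and note that $\nu(\{o\})=1$ by (\ref{const}).\qed
\end{proof}

The counting arrows are used only in the next lemma.

\begin{lemma}\label{lem:numbers}
Let $u,v\in W$. The rectangle arrows imply (a) and (b), and the handshake arrows imply (c).
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $n_u<\infty$ and $\rho\in K(u,v)$. If $n_v<\infty$, then $n_ud(\rho)=n_vd(\rho^-)$. If $n_v=\infty$, then $d(\rho)=\infty$.
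\item If $n_u=n_v=\infty$, then some $\sigma\in K(u,v)$ has $d(\sigma)=d(\sigma^-)=\infty$.
\item If $n_u<\infty$ and $\rho\in K(u,u)$ satisfies $\rho=\rho^-\neq\iota_u$, then $n_ud(\rho)$ is even.
\end{enumerate}
\end{lemma}
\begin{proof}
For a simple role $P$ put
\[
k_P=\sum_{\rho\in K(u,v),\,P\in\rho}d(\rho),\qquad l_P=\sum_{\rho\in K(u,v),\,P\notin\rho}d(\rho^-).
\]
We claim that if both numbers are finite, then
\begin{equation}
ab\leq ak_P+bl_P\quad\text{for all natural numbers }a\leq n_u,\ b\leq n_v.\label{ineq}
\end{equation}
By (\ref{sum2}), some $D\in v$ has $\atm{k_P}P.D\in u$. By (\ref{sum2}) for $v,u$ and $(\neg P)^-$, some $C\in u$ has $\atm{l_P}(\neg P)^-.C\in v$. Take $k=k_P$ and $l=l_P$ in (\ref{rect}). The two fillers then belong to $u$ and to $v$, so their $\nu$-values are at least $n_u$ and $n_v$. Hence $u_0$ contains the left-hand side of (\ref{rect}). As $\bot\notin u_0$, the claim follows.

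(a) By (\ref{sum3}), the degrees of the colours in $K(v,u)$ add up to $n_u$. So $K(u,v)$ is finite, and some $P\in\rho$ belongs to no other colour in $K(u,v)$. Then $k_P=d(\rho)$ and $l_P=n_u-d(\rho^-)$. Suppose $d(\rho)<\infty$. With $a=n_u$, (\ref{ineq}) becomes
\[
b\,d(\rho^-)\leq n_ud(\rho)\quad\text{for all natural numbers }b\leq n_v.
\]
As $d(\rho^-)\geq1$, this is impossible if $n_v=\infty$. If $n_v<\infty$, then $d(\rho)\leq n_v$ is finite and we get $n_vd(\rho^-)\leq n_ud(\rho)$. The same argument for $\rho^-$ gives equality.

(b) Suppose not. Then each $\rho\in K(u,v)$ contains a role $P_\rho$ with $\mu_u(P_\rho)<\infty$ or $\mu_v(P_\rho^-)<\infty$. By \ref{cpt}, we can select finitely many of these roles so that every colour in $K(u,v)$ contains one. Let $P$ be the join of the selected roles with finite $\mu_u$, and $Q$ the join of the other selected roles. Every colour in $K(u,v)$ that omits $P$ contains $Q$. By (\ref{sum1}), $k_P\leq\mu_u(P)<\infty$ and $l_P\leq\mu_v(Q^-)<\infty$. Now (\ref{ineq}) fails for $a=b=k_P+l_P+1$.

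(c) Put $n=n_u$ and $k=d(\rho)$, so $1\leq k\leq n$. Choose $C\in u$ with $\nu(C)=n$ and $Q\in\rho$ with $\mu_u(Q)=k$, and put $P=Q\sqcap\src(C)$. Since $\rho=\rho^-\neq\iota_u$, we have $P^\circ\in\rho$. Together with $P^\circ\ar Q$ this gives $\mu_u(P^\circ)=k$. Thus $\exa{k}P^\circ\in u$, and $\exa{k}P^\circ\ar\dom(P^\circ)\ar C$. The $\nu$-values of the first two concepts lie between $\nu[u]$ and $\nu(C)$, so both equal $n$. Hence $u_0$ contains the left-hand side of (\ref{hand}), and $nk$ is even.\qed
\end{proof}

A \emph{colouring} consists of disjoint non-empty sets $\Delta_u$ for $u\in W$, with union $\Delta$, and a partial map $\chi$ on $\Delta\times\Delta$ that sends pairs in $\Delta_u\times\Delta_v$ to $K(u,v)$. We write $\tau x=u$ for $x\in\Delta_u$, and call $y$ a \emph{$\rho$-successor} of $x$ if $\chi(x,y)=\rho$. Consider the following conditions.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
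\item\label{P1} If $n_u=1$, then $\Delta_u$ is a singleton.
\item\label{P2} $\chi$ is total.
\item\label{P3} If $\chi(x,y)=\rho$, then $\chi(y,x)=\rho^-$.
\item\label{P4} $\chi(x,y)=\iota_{\tau x}$ iff $x=y$.
\item\label{P5} For each $x$ and each colour $\rho$ with source $\tau x$, the number of $\rho$-successors of $x$ is $d(\rho)$.
\end{enumerate}
Fix an infinite cardinal $\kappa$ that is at least the cardinality of the set of colours.

\begin{lemma}\label{lem:colouring}
There is a colouring satisfying \ref{P1}--\ref{P5}.
\end{lemma}
\begin{proof}
Let $\Delta_u$ have $n_u$ elements if $n_u<\infty$, and $\kappa$ elements otherwise. Put $\chi(x,x)=\iota_{\tau x}$. The other pairs are coloured separately for each unordered pair of types $u,v\in W$, possibly equal. Whenever $(x,y)$ gets $\rho$, the pair $(y,x)$ gets $\rho^-$.

\emph{Case 1: $u\neq v$, and $a=n_u$, $b=n_v$ are finite.} Let $g=\gcd(a,b)$. By Lemma~\ref{lem:numbers}(a), for each $\rho\in K(u,v)$ there is an integer $c_\rho$ with $d(\rho)=c_\rho b/g$ and $d(\rho^-)=c_\rho a/g$. By (\ref{sum3}), $\sum c_\rho=g$. Partition $\mathbb{Z}_g$ into sets $Z_\rho$ of size $c_\rho$. Identify $\Delta_u,\Delta_v$ with $\mathbb{Z}_a,\mathbb{Z}_b$, and give $(x,y)$ the colour $\rho$ if $(x+y)\bmod g\in Z_\rho$. Each $x$ has $c_\rho b/g$ such partners $y$, and each $y$ has $c_\rho a/g$ such partners $x$.

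\emph{Case 2: $a=n_u$ is finite and $n_v=\infty$.} By (\ref{sum3}), $\mathbb{Z}_a$ can be partitioned into sets $Z_\rho$ of size $d(\rho^-)$, for $\rho\in K(u,v)$. Identify $\Delta_u,\Delta_v$ with $\mathbb{Z}_a,\mathbb{Z}_a\times\kappa$, and give $(x,(y,\alpha))$ the colour $\rho$ if $x+y\in Z_\rho$. Each element of $\Delta_v$ has $d(\rho^-)$ successors of colour $\rho^-$. Each element of $\Delta_u$ has infinitely many $\rho$-successors, which is correct by Lemma~\ref{lem:numbers}(a).

\emph{Case 3: $u=v$ and $n=n_u$ is finite.} The colours in $K(u,u)\setminus\{\iota_u\}$ have total degree $n-1$. Some are self-converse. The others form pairs $\{\rho,\rho^-\}$, with $d(\rho)=d(\rho^-)$ by Lemma~\ref{lem:numbers}(a).

If $n$ is odd, the complete graph on $\mathbb{Z}_n$ splits into the $2$-factors $\{\{x,x+i\}\mid x\in\mathbb{Z}_n\}$ for $1\leq i\leq(n-1)/2$. Give $d(\rho)$ of them to each pair, and $d(\rho)/2$ to each self-converse colour. The latter number is an integer by Lemma~\ref{lem:numbers}(c).

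If $n$ is even, the complete graph on $n$ vertices splits into $n-1$ perfect matchings (see \cite[Section~3.2]{kss15}). Give $d(\rho)$ of them to each self-converse colour. Give $2d(\rho)$ of them to each pair, and group these by twos into $d(\rho)$ $2$-factors.

In both cases all edges are used. Orient each cycle of the $2$-factors given to $\{\rho,\rho^-\}$, and colour its edges $\rho$ in the forward direction.

\emph{Case 4: $n_u=n_v=\infty$.} A \emph{request} is a triple $(x,\rho,j)$ with $j\in\mathbb{N}$, $\rho\in K(u,v)\cup K(v,u)$, $x\in\Delta_{s(\rho)}$ and $\rho\neq\iota_{\tau x}$. Process the requests by transfinite recursion, in order type at most $\kappa$. At $(x,\rho,j)$, do nothing if $d(\rho)$ is finite and $x$ already has $d(\rho)$ $\rho$-successors. Otherwise choose $y\neq x$ in $\Delta_{s(\rho^-)}$ that occurs in no pair coloured so far by this recursion, and give $(x,y)$ the colour $\rho$. Such a $y$ exists because fewer than $\kappa$ elements have been used. It receives its first $\rho^-$-successor, and $d(\rho^-)\geq1$. So no finite degree is ever exceeded. Each pair $(x,\rho)$ is requested infinitely often, so every degree is reached.

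As a final step, give the remaining pairs in $\Delta_u\times\Delta_v$ the colour $\sigma$ of Lemma~\ref{lem:numbers}(b). If $u=v$, do so in one direction for each remaining unordered pair. Since $d(\sigma)=d(\sigma^-)=\infty$, this preserves \ref{P4} and \ref{P5}.\qed
\end{proof}

For a role $R$, write $u\leadsto_Rv$ if $\exists R.C\in u$ for all $C\in v$. A colouring determines an interpretation $\I$ with domain $\Delta$ by
\begin{gather*}
A^\I=\{x\mid A\in\tau x\},\qquad t^\I=\{(x,y)\mid\tau x\leadsto_t\tau y\},\\
p^\I=\{(x,y)\mid\chi(x,y)\text{ is defined and contains }p\},
\end{gather*}
and by choosing $o^\I\in\Delta_u$, where $u$ is the type in $W$ that contains $\{o\}$.

\begin{lemma}\label{lem:model}
If the colouring satisfies \ref{P1}--\ref{P5}, then $\I$ is a model of $\On$, and for all concepts $C$ and simple roles $P$,
\begin{equation}
x\in C^\I\iff C\in\tau x,\qquad(x,y)\in P^\I\iff P\in\chi(x,y).\label{truth}
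\end{equation}
\end{lemma}
\begin{proof}
We start with two facts about a composite role $T$. They do not depend on \ref{P1}--\ref{P5}.

(i) $T^\I=\{(x,y)\mid\tau x\leadsto_T\tau y\}$. It suffices to show that $u\leadsto_Tv$ implies $v\leadsto_{T^-}u$. Let $C\in u$. By (\ref{comp}) for $T^-$, we have $C\ar\forall T.\exists T^-.C$. So $\exists T.\neg\exists T^-.C\notin u$, whence $\exists T^-.C\in v$.

(ii) If $u\in W$ and $\exists T.C\in u$, then some $v\in W$ has $C\in v$ and $u\leadsto_Tv$. Indeed, $\exists T$ is a left adjoint, so it preserves finite joins. Thus $\{D\mid\exists T.D\notin u\}$ is an ideal that omits $C$. Take a type $v\ni C$ disjoint from this ideal. Then $u\leadsto_Tv$. For $D\in v$, (\ref{comp}) gives $\exists U.D\in u$, so $\nu(D)\geq1$. Hence $v\in W$.

We prove (\ref{truth}) by simultaneous induction. For concept names and simple role names it holds by definition. The Boolean cases hold because types and colours are ultrafilters and $\chi$ is total. For $\{o\}$ use Lemma~\ref{lem:types}(d) and \ref{P1}. For $P^-$ use \ref{P3}, for $\Id$ use \ref{P4}, and for $\src(C)$ use $s(\chi(x,y))=\tau x$. For $\atl{n}P$, the induction hypothesis, \ref{P5} and (\ref{sum1}) show that the number of $y$ with $(x,y)\in P^\I$ is $\mu_{\tau x}(P)$. For $\exists T.C$ use (i) and (ii).

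By (\ref{ax1}) and (\ref{truth}), $\I$ satisfies the inclusions between concepts and between simple roles. For chain axioms, we first note that for every role $R$,
\begin{equation}
(x,y)\in R^\I\Longrightarrow\tau x\leadsto_R\tau y.\label{step}
\end{equation}
For composite $R$ this is (i). For simple $R$ and $C\in\tau y$, we have $R\sqcap\tgt(C)\in\chi(x,y)$, so $\exists R.C\in\tau x$ by (\ref{sum1}). Now let $R_1\circ\dots\circ R_m\sqsubseteq T$ be in $\On$, let $(x_{i-1},x_i)\in R_i^\I$ for $1\leq i\leq m$, and let $C\in\tau x_m$. Applying (\ref{step}) $m$ times gives $\exists R_1.\cdots\exists R_m.C\in\tau x_0$, and then $\exists T.C\in\tau x_0$ by (\ref{ax2}). By (i), $(x_0,x_m)\in T^\I$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}.
``$\Longrightarrow$'' is Theorem~\ref{thm:sound}.

\noindent``$\Longleftarrow$''. Suppose that there is no arrow $X\ar Y$. Then some ultrafilter contains $X$ and omits $Y$. If it is a type, call it $u_0$. If it is a colour $\rho_0$, put $u_0=s(\rho_0)$. Lemmas~\ref{lem:colouring} and~\ref{lem:model} give a model $\I$ of $\On$, and there is an $x\in\Delta_{u_0}$ because $u_0\in W$. In the first case $x\in X^\I\setminus Y^\I$. In the second, $x$ has a $\rho_0$-successor $y$ by \ref{P5}, and $(x,y)\in X^\I\setminus Y^\I$.\qed

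\begin{remark}
Theorem~\ref{thm:main} also gives a complete calculus for two-variable logic with counting and equality, over unary and binary predicates. Each formula $\varphi(x,y)$ translates into a simple role $P$. Atoms such as $A(x)$, $p(y,x)$, $p(x,x)$ and $x=y$ become $\src(A)$, $p^-$, $\src(\exists p.\mathsf{Self})$ and $\Id$. The formulas $\exists^{\geq n}y\,\varphi$ and $\exists^{\geq n}x\,\varphi$ become $\src(\atl{n}P)$ and $\tgt(\atl{n}P^-)$.
\end{remark}

\section{Sublogics and the counting arrows}\label{sec:sub}

One motivation for the categorical approach is that properties can be removed one at a time \cite{leduc21,blv22,lb25}. We now examine what is lost by removing counting arrows. In part (a) below, occurrences of constructors refer to the $\SROIQ$ syntax, before abbreviations are unfolded, and assertions count as uses of nominals.

\begin{theorem}\label{thm:sub}
\begin{enumerate}[label=(\alph*),leftmargin=*]
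\item Let $\On$ be a $\SROIQ$ ontology and $C,D$ be $\SROIQ$ concepts. Suppose that $\On,C,D$ together have no nominals, or no number restrictions, or no inverse roles. Then $\On\models C\sqsubseteq D$ iff $C\ar D$ follows from the local properties.
\item Let $\On,X,Y$ be as in Theorem~\ref{thm:main} and contain no $\Id$, hence no $\mathsf{Self}$, as is the case in $\mathcal{SHOIQ}$. Then $\On\models X\sqsubseteq Y$ iff $X\ar Y$ follows from the local properties and the rectangle arrows.
\item For some finite inconsistent $\mathcal{ALCOIQ}$ ontology, $\top\ar\bot$ does not follow from the local properties and the handshake arrows. For the inconsistent $\SROIQ$ ontology of Example~\ref{ex:intro}, $\top\ar\bot$ does not follow from the local properties and the rectangle arrows.
\end{enumerate}
\end{theorem}

Part (a) already covers $\mathcal{ALC}$ and $\mathcal{SH}$ with assertions, the logics of \cite{leduc21,lb25}.

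\begin{proof}
In (a) and (b), we repeat the proof of Theorem~\ref{thm:main} in the categories generated by the stated properties. Lemma~\ref{lem:types} and facts (i), (ii) of Lemma~\ref{lem:model} remain available.

\smallskip
(a) Take a colouring that satisfies \ref{P4}, and in which each $x$ has at least one $\rho$-successor for every colour $\rho$ with source $\tau x$. Assume also \ref{P1} if nominals occur, \ref{P3} if inverses occur, and \ref{P5} if number restrictions occur. For each basic role $S$ that occurs, $(x,y)\in S^\I$ iff $\chi(x,y)$ is defined and contains $S$.

The first half of (\ref{truth}) then follows by induction for the $\SROIQ$ subconcepts of $\On,C,D$. For $\exists S.E$ and $\atl{n}S.E$, use (\ref{sum1}) with $P=S\sqcap\tgt(E)$. For $\exists U.E$, use Lemma~\ref{lem:types}(c,d). For $\exists S.\mathsf{Self}$, both sides say that $S\in\iota_{\tau x}$. The other cases are unchanged. The four kinds of axioms on basic roles hold by (\ref{ax1}) and \ref{P4}. Property (\ref{step}) holds as before for basic roles, composite roles and $\Id$, and it holds for $U$ by Lemma~\ref{lem:types}(c,d). So the chain axioms hold too, and $\I$ is the required model. It remains to find the colouring.

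\emph{No nominals.} Give every $\Delta_u$ cardinality $\kappa$ and put $\chi(x,x)=\iota_{\tau x}$. For all $u,v$, run the recursion of Case~4 of Lemma~\ref{lem:colouring} without the final step. It uses only that degrees are at least $1$, and it yields \ref{P3}--\ref{P5}.

\emph{No number restrictions.} Let $\Delta_u$ be a singleton if $n_u=1$, and of cardinality $\kappa$ otherwise. If $n_u=1$, then by (\ref{sum3}) each $K(v,u)$ with $v\in W$ has a single colour. Use it on all of $\Delta_v\times\Delta_u$, and use its converse on $\Delta_u\times\Delta_v$. Treat the other pairs of types as in the previous case. This yields \ref{P1}, \ref{P3}, \ref{P4} and at least one successor of each colour.

\emph{No inverses.} Take the same sets as in the previous case. For each $x$ and each $v\in W$, choose pairwise disjoint subsets of $\Delta_v$ of sizes $d(\rho)$, for $\rho\in K(\tau x,v)$, using $\{x\}$ for $\iota_{\tau x}$. This is possible by (\ref{sum3}) if $n_v=1$, and by the choice of $\kappa$ otherwise. Let these be the sets of $\rho$-successors of $x$. This yields \ref{P1}, \ref{P4} and \ref{P5}.

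\smallskip
(b) In Lemma~\ref{lem:model}, \ref{P4} is used only for the role $\Id$. So it suffices to find a colouring satisfying the other four conditions. Lemma~\ref{lem:colouring} uses the handshake arrows only in Case~3 with $n$ odd, and we modify that case. Give $2$-factors to the pairs $\{\rho,\rho^-\}$ as before. Let $m\geq1$ be the total degree of the self-converse colours in $K(u,u)$, now including $\iota_u$. The unused edges form an $(m-1)$-regular simple graph.

By Vizing's theorem \cite{viz64}, the edges of a finite simple graph of maximum degree $m-1$ can be given $m$ labels so that adjacent edges have different labels. In our graph each vertex $x$ misses exactly one label. Give that label to $(x,x)$. Now assign $d(\rho)$ labels to each self-converse colour $\rho$, and colour the labelled pairs accordingly, overriding the earlier values on the diagonal. Each label occurs exactly once at each vertex, so \ref{P5} holds. The diagonal carries only self-converse colours, so \ref{P3} holds.

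\smallskip
(c) A \emph{scheme} consists of a finite set $V$ of points with positive integer sizes $n_v$, and a finite set $K$ of colours with sources, positive integer degrees and an involution $\rho\mapsto\rho^-$. Each point $v$ must be the source of a distinguished self-converse colour $\iota_v$ of degree $1$, and (\ref{sum3}) must hold for all $u,v$. We also require a point $o$ of size $1$.

We evaluate concepts as subsets of $V$ and simple roles as subsets of $K$. Boolean operations are set operations, and inverse acts elementwise. The role $\Id$ is $\{\iota_v\mid v\in V\}$, and $\src(C)$ is the set of colours with source in $C$. The concept $\atl{n}P$ is the set of points $u$ such that the colours in $P$ with source $u$ have total degree at least $n$. Every nominal is $\{o\}$, and every $\exists T.C$ is empty. Names not mentioned below are empty.

Inclusion of values satisfies (\ref{b1})--(\ref{comp}). Here (\ref{adj}) holds because degrees are positive, and (\ref{const}) holds because, by (\ref{sum3}), $\atl{n}U.C$ is $V$ if $\sum_{v\in C}n_v\geq n$ and empty otherwise. The other properties are immediate. Hence, if a scheme satisfies an ontology without chain axioms and one family of counting arrows, then $\top\ar\bot$ does not follow from that family and the local properties.

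In both schemes below, each point $w\neq o$ is the target of exactly one colour with source $o$. This colour has degree $n_w$, and its converse has degree $1$. The role $p$ is the set of these colours with source $o$.

For the first claim, consider
\[
\{o\}\sqsubseteq\atm{2}p.A\sqcap\atl{3}p.B,\quad A\sqsubseteq\exists p^-.\{o\},\quad B\sqsubseteq\exists q.A,\quad A\sqsubseteq\atm{1}q^-.B.
\]
In a model, $A$ has at most two elements, $B$ has at least three, and $q$ yields an injection from $B$ to $A$. So the ontology is inconsistent. Take points $o,u,v$ of sizes $1,2,4$. For $w\in\{u,v\}$, let $K(w,w)$ consist of $\iota_w$ and one other self-converse colour, of degree $n_w-1$. Let $K(v,u)=\{\rho,\sigma\}$, with $d(\rho)=d(\sigma)=d(\rho^-)=1$ and $d(\sigma^-)=3$. The four axioms hold with $A=\{u\}$, $B=\{v\}$ and $q=\{\rho\}$. To check (\ref{hand}), let $n,k$ be odd. If $\exa{k}P^\circ$ had total size $n$, it would contain $o$, the only point of odd size. This is impossible, since all colours with source $o$ other than $\iota_o$ have even degree.

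For the second claim, take points $o,u$ of sizes $1,3$. Let $K(u,u)=\{\iota_u,\rho,\sigma\}$, all self-converse and of degree $1$. The axioms of Example~\ref{ex:intro} hold with $A=\{u\}$ and $q=\{\rho\}$. To check (\ref{rect}), put $\Delta_o=\{o\}$ and $\Delta_u=\mathbb{Z}_3$. Give $(x,y)\in\mathbb{Z}_3\times\mathbb{Z}_3$ the colour $\iota_u$, $\rho$ or $\sigma$ according as $x+y$ is $0$, $1$ or $2$. Give each other pair the only possible colour. Then \ref{P2}, \ref{P3} and \ref{P5} hold. So taking preimages under $\tau$ and $\chi$ is injective, and it commutes with the Boolean operations, inverse, $\src$ and ${\geq}n$. The left-hand side of (\ref{rect}) is built from the values of $C,D,P$ by these operations alone. By Lemma~\ref{lem:sound}, it is empty.\qed
\end{proof}

The requirement that chain axioms end in a composite role, which cannot be counted, is also essential for our list of properties.

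\begin{example}
Suppose that $p\circ p\sqsubseteq p$ were allowed for a simple role name $p$ and expressed by (\ref{ax2}). Over the signature $\{p\}$, add $\Id\sqsubseteq p$, $p\sqsubseteq p^-$ and $\top\sqsubseteq\exa{4}U.\top\sqcap\exa{3}p.\top$. A model would partition four elements into classes of three, so there is none. Now interpret $p$ as the undirected $4$-cycle with all loops. The three added axioms hold. By rotational symmetry each concept denotes $\emptyset$ or the whole domain, so all arrows (\ref{ax2}) are true inclusions. As in Theorem~\ref{thm:sound}, every derived arrow is then a true inclusion, and $\top\ar\bot$ is not derived.
\end{example}

\section{Conclusion and Future Work}

The equivalence between category-theoretical and set-theoretical semantics extends from $\mathcal{ALC}$ and $\mathcal{SH}$ to $\SROIQ$, and further to non-regular chain axioms and Boolean operations on simple roles. Beyond the local properties, the interaction of nominals, inverses and number restrictions is captured by the rectangle arrows, and by the handshake arrows when the identity role is present. Both families are necessary.

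Our proof uses compactness and gives no bound on the number of objects needed to obtain an arrow. It yields no decision procedure for $\mathcal{L}$, and none exists, because unrestricted chain axioms make satisfiability undecidable \cite{hs04}. For decidable fragments such as $\mathcal{SHOIQ}$, good bounds would be a step towards a reasoning procedure that creates no names. Another question is which further arrows are needed when transitive roles may be counted.

\end{document}
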